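# THE NUMBER OF TRIALS NEEDED TO FIND A NEARLY FEASIBLE CONTROL UNDER WELL-POSED CONVEX UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a process with $d$ control variables whose constraint mapping is an unknown member of a known family of Lipschitz mappings. No control need be feasible for the whole family, so controls have to be tried on the process. We assume that every convex combination of members of the family has exactly one feasible control and satisfies a square-root error bound with constant $\kappa$. No convexity, monotonicity or smoothness in the control is required, and the numbers of uncertain parameters and of constraints are arbitrary.

With the control set and the Lipschitz constant normalized, we prove that $O(d^2\log(2\kappa/\varepsilon))$ trials reduce the constraint violation to $\varepsilon$. This order is optimal, even for randomized algorithms, when $d$ is large, $\varepsilon$ is below a fixed power of $1/d$, and $\kappa=1/\varepsilon$. Only trials are counted, not computation. The upper bound is applied to equations whose Jacobian lies in a known compact convex set of nonsingular matrices, and to nonexpansive mappings of order intervals in Thompson's metric.

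## 1. Introduction

A control computed from a model may violate the constraints of the real process, because the parameters of the model are not known exactly. Brdys [5] proposed to use a control which is feasible for all parameter values at once. He proved that one exists if every parameter value admits a feasible control, under convexity and compactness assumptions and a condition which holds when each constraint has its own parameters. A result of the same type is basic in robust optimization [3].

Without the last condition a common feasible control usually does not exist; the equation $c=\gamma$ with unknown $\gamma$ is an example. Some infeasible controls must then be applied to the process. The question of this paper is how many. Identifying the process is no answer in general, since the uncertain parameter may be an entire function. The distinction between solving and identifying is also stressed, for discrete problems, in [2].

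For general Lipschitz equations the number of evaluations is exponential [11]. Bounds polynomial in $d$ and $\log(1/\varepsilon)$ are known under geometric assumptions on the dependence on the unknown. They cover convex problems [14], geodesically convex problems on Hadamard manifolds [15], and contractions in the maximum norm [6] and in the $\ell_p$ norms [10]. For even $p$ there are also polynomial-time methods [8].

We show that no such geometry is needed. It is enough that well-posedness survive the averaging of models. Then $O(d^2\log(1/\varepsilon))$ trials suffice, and the conditioning enters only under the logarithm (Theorem 2). We also construct such a model on which every randomized algorithm needs $\Omega(d^2\log(1/\varepsilon))$ trials, for large $d$ and $\varepsilon$ below a fixed power of $1/d$ (Theorem 3). Thus the order $d\log(1/\varepsilon)$ of the center of gravity method cannot be reached in this generality.

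## 2. Problem formulation and idea of the solution

Let $G\subset\mathbb R^d$ be a nonempty compact convex set, contained in a ball of radius $R$ for some norm $\|\cdot\|$. Let $S$ be a nonempty closed convex subset of a normed space $Z$. As in [5], the process equation is substituted into the constraints, which become
$$P(c,\gamma)\in S,\qquad c\in G .$$
Here $c$ is the control and $\gamma$ belongs to an arbitrary set $\Gamma$. The family of mappings $P(\cdot,\gamma):G\to Z$ is called the *model*. All of them are assumed to be $L$-Lipschitz, with $L>0$.

**Definition 1**

A *mixture* is a finite convex combination of the mappings $P(\cdot,\gamma)$. The set of mixtures is denoted by $\mathcal P$. The *violation* of $P\in\mathcal P$ at $c$ is
$$v(c,P)=\operatorname{dist}(P(c),S).$$
The control $c$ is *$\eta$-feasible* for $P$ if $v(c,P)\le\eta$, and *feasible* if $v(c,P)=0$.

The violation is convex in $P$ and $L$-Lipschitz in $c$.

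**Definition 2**

Let $\eta,r>0$. The model is *$(\eta,r)$-well-posed* if for every $P\in\mathcal P$:

1) the feasible controls form a nonempty convex set, for instance one point;

2) any two $\eta$-feasible controls are at distance at most $r$.

In [5] the mapping is convexlike in $\gamma$ and every $\gamma$ admits a feasible control, so there too every mixture has a feasible control. Condition 2) is our additional requirement. The feasible controls of different mixtures may be far apart.

The upper and lower bounds will be compared on the following special case.

**Definition 3**

Let $\kappa\ge1$. The model is *$\kappa$-regular* if the norm is Euclidean, $G$ is the unit ball, $L=1$, and every $P\in\mathcal P$ has a feasible control $c(P)$ with
$$\|c-c(P)\|\le\kappa\,v(c,P)^{1/2}\qquad(c\in G).$$

Such a model is $(\eta,2\kappa\sqrt\eta)$-well-posed for every $\eta>0$.

The real process is an unknown $P_*\in\mathcal P$. A *trial* consists of applying a control $c$ and measuring $P_*(c)$, possibly with an error.

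We shall keep a finite list of candidate controls. A candidate is deleted when no mixture both explains the measurement and makes that candidate nearly feasible. The main task is to find a trial which deletes many candidates whatever its outcome.

## 3. Existence of an informative trial

In this section and the next, the model is $(\eta,r)$-well-posed and $\delta=\eta/3$. For finite $V\subset G$, $c\in G$ and $y\in Z$, let $V(c,y)$ be the set of those $z\in V$ for which $\|z-c\|>2r$ and
$$\exists\,(P\in\mathcal P)\qquad v(z,P)\le\delta,\quad \|P(c)-y\|\le\delta. \tag{1}$$

**Theorem 1**

If the model is $(\eta,r)$-well-posed, then for every finite $V\subset G$ there exists $c\in G$ such that
$$|V(c,y)|\le\frac d{d+1}\,|V|\qquad\text{for all } y\in Z. \tag{2}$$

**Proof**

Suppose that for every $c$ some $y_c$ violates (2). Then $V(c,y_c)$ is nonempty, so there is $P_c\in\mathcal P$ with $\|P_c(c)-y_c\|\le\delta$.

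Put $\varrho=\min\{r,\delta/(2L)\}$. Restrict to $G$ the barycentric coordinates of a sufficiently fine triangulation of $\mathbb R^d$. This gives a finite continuous partition of unity $(\lambda_j)$ on $G$ and points $c_j\in G$ with two properties. At most $d+1$ of the $\lambda_j$ are positive at any point, and $\lambda_j(x)>0$ implies $\|x-c_j\|\le\varrho$.

For $x\in G$ define the mixture
$$Q_x=\sum_j\lambda_j(x)P_{c_j}.$$
The function $(x,z)\mapsto v(z,Q_x)$ is continuous. Hence the correspondence assigning to $x$ the feasible set of $Q_x$ has a closed graph, and its values are nonempty and convex. By Kakutani's theorem there is $x\in G$ with $Q_x(x)\in S$.

Let $J=\{j:\lambda_j(x)>0\}$. Each set $V(c_j,y_{c_j})$ omits fewer than $|V|/(d+1)$ points of $V$, and $|J|\le d+1$. So these sets, for $j\in J$, have a common point $z$. For each $j\in J$ choose $P'_j$ as in (1), and put
$$P'=\sum_{j\in J}\lambda_j(x)P'_j\in\mathcal P .$$
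By convexity, $v(z,P')\le\delta$. Both $P'_j(c_j)$ and $P_{c_j}(c_j)$ are within $\delta$ of $y_{c_j}$, so
$$\|P'_j(x)-P_{c_j}(x)\|\le2\delta+2L\varrho\le\eta .$$
Averaging gives $\|P'(x)-Q_x(x)\|\le\eta$, and therefore $v(x,P')\le\eta$.

Thus $x$ and $z$ are $\eta$-feasible for the same mixture, and $\|z-x\|\le r$. It follows that $\|z-c_j\|\le2r$ for $j\in J$, which contradicts $z\in V(c_j,y_{c_j})$. ∎

**Remark 1**

Theorem 1 is an analogue of Rado's centerpoint theorem. The plan of finding a central query by a fixed point theorem and then discarding candidates comes from Rusciano [15], Chen, Li and Yannakakis [6], and Haslebacher, Lill, Schnider and Weber [10]. In those papers the discarded sets are halfspaces or pyramids of a given metric. Here no description of the discarded sets is available. It is replaced by the second mixture $P'$, formed with the same weights as $Q_x$.

## 4. An algorithm for generating a nearly feasible control

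**Algorithm 1**

Let $V$ be a maximal subset of $G$ whose points are more than $\delta/L$ apart.

Step 1. Choose $c$ satisfying (2).

Step 2. Apply $c$ to the process and obtain the measurement $y$.

Step 3. If $\operatorname{dist}(y,S)\le2\delta+2Lr$, return $c$. Otherwise replace $V$ by $V(c,y)$ and go to Step 1.

**Theorem 2**

Assume that the model is $(\eta,r)$-well-posed, that $P_*\in\mathcal P$, and that each measurement error has norm at most $\eta/3$. Then Algorithm 1 returns a control with $v(c,P_*)\le\eta+2Lr$ after at most
$$1+d(d+1)\ln\Big(1+\frac{6RL}\eta\Big) \tag{3}$$
trials. In particular, for a $\kappa$-regular model, exact measurements and $0<\varepsilon\le1$, an $\varepsilon$-feasible control is found in at most
$$1+d(d+1)\ln\big(1+150\kappa^2/\varepsilon^2\big) \tag{4}$$
trials.

**Proof**

Comparison of volumes shows that initially $|V|\le(1+2RL/\delta)^d$. Some $z_*\in V$ lies within $\delta/L$ of a feasible control of $P_*$, so $v(z_*,P_*)\le\delta$.

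Consider a trial at which the algorithm does not stop. Then $\|c-z_*\|>2r$, because otherwise $v(c,P_*)\le\delta+2Lr$ and the stopping test would hold. Moreover (1) holds for $z_*$ with $P=P_*$. Hence $z_*$ is never deleted.

After $n$ such trials, Theorem 1 gives
$$1\le e^{-n/(d+1)}(1+6RL/\eta)^d,$$
which proves (3). At termination $v(c,P_*)\le3\delta+2Lr$. For (4), take $\eta=(\varepsilon/5\kappa)^2$ and $r=2\varepsilon/5$. ∎

**Remark 2**

Neither $\Gamma$ nor $Z$ appears in (3). The process may even change within $\mathcal P$ between trials, provided that one unknown control is feasible throughout. The same proof applies, and the conclusion then refers to the process at the last trial. No efficient way of computing Steps 1 and 3 is claimed.

**Remark 3**

Well-posedness of the individual mappings is not enough, and neither is solvability of all mixtures. Divide $[0,1]$ into $n\ge2$ equal intervals, and let $\psi_i$ be the tent function of height $1/(2n)$ on the $i$-th one. Consider the model $h-\psi_i(c)\le0$, $i=1,\dots,n$.

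For $h=1/(2n)$, each member has one feasible control and a linear error bound with constant $2n$, but proper mixtures are infeasible. For $h=1/(2n^2)$, every mixture has feasible controls, but they may be far apart. In both cases a trial tests only one tent, so for $\varepsilon<h$ a deterministic algorithm needs $n-1$ trials.

## 5. Optimality of the number of trials

We construct a model in which a root-to-leaf path in a large tree has to be found. At each node the correct branch is hidden in a convex minimization problem, called a lock. The difficulty is to keep all mixtures well-posed without revealing the path. The locks use the nested maxima of Nemirovski and Yudin [14], local smoothing as in [9], and random sign sequences as in [4].

Fix integers $m\ge8000$, $K\ge1$ and $d\ge3m+1$. Put
$$H=\lceil\log_2m\rceil,\quad M=m2^H,\quad D=mK,\quad \Lambda=(2M)^K,$$
$$\bar n=4Dm^2(H+1),\quad b=\frac{8^{-H}}{8m},\quad \Delta=\frac b{\bar n},\quad \theta=\frac b{32}.$$
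We write $A\preceq B$ if $A\le\Lambda^CB$ for an absolute constant $C$. The numbers $m,M,D,1/b,1/\Delta,1/\theta$ are all $\preceq1$. In this section $\|\cdot\|$ is the Euclidean norm.

**Definition 4**

A *lock* $\sigma$ consists of an index $i_*\in\{1,\dots,m\}$ and, for each $i=1,\dots,m$, a word $s^i\in\{-1,1\}^H$ and integers $1\le n_{i,0}<\dots<n_{i,H}$. It is *admissible* if all $n_{i,k}\le\bar n$. Its *exit* is the pair $(i_*,s^{i_*})$. There are $M$ possible exits.

For a word $s$ let $\mu_k(s)=3\sum_{l=1}^ks_l4^{-l}$. For $x=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^m$ and $0\le k<H$ define
$$\ell_{i,k}(x)=2^{-k}\Big(\tfrac12 4^{-k}|\xi_i|-s^i_{k+1}\big(\zeta_i-\mu_k(s^i)\xi_i\big)\Big),$$
$$\varphi_{i,k}(x)=2^{-k}\Big(\tfrac12 4^{-k}|\xi_i|+\big|\zeta_i-\mu_k(s^i)\xi_i\big|\Big),$$
and put $\ell_{i,H}(x)=\varphi_{i,H}(x)=\tfrac12 8^{-H}|\xi_i|$.

The *pieces* $\ell_{i,k}$ are convex and 2-Lipschitz. The function $\varphi_{i,k}$ depends only on the first $k$ signs of $s^i$. We have
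$$\ell_{i,k}\le\varphi_{i,k},\qquad\varphi_{i,k+1}\le\varphi_{i,k}. \tag{5}$$
The second inequality follows from $|\mu_{k+1}-\mu_k|=\tfrac34 4^{-k}$ and $\tfrac12(\tfrac18+\tfrac34)<\tfrac12$. For $k<H$ and given $x$, the first is an equality for at least one value of $s^i_{k+1}$.

Define
$$g_\sigma(x)=\max\Big\{0,\ \frac{1-\sum_i\xi_i}m,\ \max_{(i,k)\ne(i_*,H)}\big(\ell_{i,k}(x)-\Delta n_{i,k}\big)\Big\},$$
$$f_\sigma(x)=\min_{x'}\Big\{g_\sigma(x')+\frac4\Delta\|x-x'\|^2\Big\}.$$
Thus $f_\sigma$ is a Moreau envelope of a nonnegative convex 2-Lipschitz function. It is convex, its gradient is $(8/\Delta)$-Lipschitz with norm at most 2, and
$$0\le f_\sigma\le g_\sigma\le f_\sigma+\Delta/4. \tag{6}$$
The minimizing $x'$ lies within $\Delta/4$ of $x$. Hence $\nabla f_\sigma(x)$ is determined by the values of $g_\sigma$ on the closed ball of that radius about $x$.

To an exit $j=(i,s)$ assign the point $a_j=(e_i,\mu_H(s)e_i)$, where $e_i$ is the $i$-th unit vector. Then $\|a_j\|\le\sqrt2$.

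**Lemma 1**

If $\sigma$ has exit $j$, then $g_\sigma(a_j)=0$. If admissible locks $\sigma,\sigma'$ have different exits, then $\max\{g_\sigma,g_{\sigma'}\}\ge b$ everywhere.

**Proof**

At $a_j$ the pieces with $i\ne i_*$ vanish. Those with $i=i_*$ and $k<H$ are nonpositive, since $s_{k+1}(\mu_H(s)-\mu_k(s))\ge\tfrac12 4^{-k}$. This proves the first claim.

If all $\xi_i<1/(2m)$, then $g_\sigma(x)\ge1/(2m)\ge b$. Otherwise fix $i$ with $\xi_i\ge1/(2m)$. If $i$ is not the exit index of one of the two locks, that lock contains the piece $\ell_{i,H}(x)\ge2b$. If $i$ is the exit index of both, their words first differ at some position $k+1$. Their two pieces $\ell_{i,k}(x)$ then have sum $8^{-k}\xi_i$, so one of them is at least $2b$. In either case the subtracted offset is at most $\Delta\bar n=b$. ∎

Let $g^j$ be the minimum of $g_\sigma$ over the admissible locks with exit $j$, and put
$$\alpha_j=\min\{1,(2-2g^j/b)_+\}.$$
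By Lemma 1, at most one $\alpha_j$ is positive at any point. Also $\alpha_j=1$ wherever $g^j\le b/2$.

Let $\mathcal T$ be the complete $M$-ary tree of depth $D$, regarded as a metric space with edges of length 1 and metric $\rho$. The depth of a point $w\in\mathcal T$ is $|w|$. The children of a node $u$ are written $uj$, where $j$ runs over the exits.

**Lemma 2**

There are mappings $\iota:\mathcal T\to\mathbb R^{d-2m}$ and $\pi:\mathbb R^{d-2m}\to\mathcal T$ such that $\pi\circ\iota$ is the identity, $\iota$ is 2-Lipschitz and vanishes at the root, and $\pi$ is $13D\Lambda$-Lipschitz.

**Proof**

Number the exits $0,\dots,M-1$. For $l=(k-1)m+i$ with $1\le k\le K$ and $1\le i\le m$, put $\beta_l=(2M)^{-k}e_i$. If $w$ lies on the path with labels $j_1,\dots,j_D$, set
$$\iota(w)=\Big(|w|,\ \sum_l t_lj_l\beta_l\Big),\qquad t_l=\min\{1,(|w|-l+1)_+\},$$
with zeros in any remaining coordinates. This mapping is well defined and 2-Lipschitz.

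Let $|w|\le|w'|$ and $E=\|\iota(w)-\iota(w')\|$. Let $w''$ be the ancestor of $w'$ at depth $|w|$. Then $\rho(w'',w')\le E$, and hence $\|\iota(w)-\iota(w'')\|\le3E$.

Suppose $w\ne w''$, and let their labels first differ at $l=(k-1)m+i$. Since $t_{l'}\le t_l$ for $l'>l$, the $e_i$-coordinates of their images differ by at least
$$t_l(2M)^{-k}\Big(1-\frac{M-1}{2M-1}\Big)\ge\frac{t_l}{2\Lambda}.$$
Also $\rho(w,w'')\le2Dt_l$. Therefore $\rho(w,w')\le13D\Lambda E$.

A complete metric tree is hyperconvex [13]. Consequently any Lipschitz mapping into it from a subset of a metric space extends to the whole space with the same constant [1]. Take $\pi$ to be such an extension of $\iota^{-1}$. ∎

We now define the model. A *scenario* is a sequence $\gamma=(\sigma_1,\dots,\sigma_D)$ of locks. Its exits determine a path from the root to a leaf. Let $\Gamma$ be the finite set of scenarios all of whose locks are admissible.

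Let $p=(p_\gamma)$ be a probability vector on $\Gamma$. Denote by $p(w)$ the total weight of the scenarios whose path contains $w$. For a node $u$ which is not a leaf put
$$f_u=\sum_{\gamma\text{ through }u}p_\gamma f_{\sigma_{|u|+1}},$$
and for a leaf put $f_u=0$. Set
$$\chi_u(w)=(1-\rho(w,u))_+,\qquad\tau(w)=1-\theta+\theta|w|/D,$$
$$\Phi(w,x)=\sum_u\chi_u(w)f_u(x)+\tfrac\theta2\|x\|^2 .$$
The function $\Phi(w,\cdot)$ is $\theta$-strongly convex. Its minimizer $X(w)$ satisfies
$$\|X(w)\|\le2/\theta,\qquad\|x-X(w)\|\le\|\nabla_x\Phi(w,x)\|/\theta. \tag{7}$$

The control is $c=(q,x)\in\mathbb R^{d-2m}\times\mathbb R^{2m}$, and $G$ is the ball of radius $2D+2/\theta$ about the origin. With $w=\pi(q)$, the constraints are

(a) $\chi_u(w)\,(\tau(w)-p(u))\le0$ for every node $u$;

(b) $\chi_u(w)\chi_{uj}(w)\,(p(uj)-\tau(w))\le0$ for every edge $(u,uj)$;

(c) $\chi_u(w)\sum_j\alpha_j(x)\,(p(uj)-\tau(w))\le0$ for every node $u$ which is not a leaf;

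(d) $\pm\,\partial\Phi(w,x)/\partial x_i\le0$ for $i=1,\dots,2m$;

(e) $\|q-\iota(w)\|\le0$.

In (a), and likewise in (c), we add up the functions belonging to nodes of equal depth parity. In (b) we add up all the functions. At most one term of each sum is nonzero at any point, so the largest violation is unchanged. There remain $N=4m+6\le2d$ inequalities.

We take $Z=\mathbb R^N$ with the maximum norm and $S=\{z\le0\}$. The mapping $P(\cdot,\gamma)$ is obtained by concentrating $p$ at $\gamma$. All the expressions are affine in $p$, so a general $p$ gives exactly the corresponding mixture. The functions (a)–(d) are Lipschitz in $(w,x)$ with constant $\preceq1$. By Lemma 2, every mixture is Lipschitz in $c$ with constant $\preceq1$.

**Lemma 3**

Every mixture $P$ has a feasible control $\bar c=(\iota(\bar w),X(\bar w))$, and
$$\|c-\bar c\|\preceq v(c,P)^{1/2}\qquad(c\in G). \tag{8}$$
For a single scenario, $\bar w$ is the leaf of its path.

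**Proof**

Let $p^+(w)$ be the largest value of $p$ strictly below $w$, with $p^+=0$ at leaves. Inside an edge $(u,uj)$ we have $p=p^+=p(uj)$. At a node which is not a leaf, $p^+(u)=\max_jp(uj)$.

Going down the tree, $p$ does not increase and $\tau$ increases, and $\tau>1/2$ throughout. Hence $\{w:p(w)\ge\tau(w)\}$ is a closed path starting at the root. Its end $\bar w$ satisfies
$$p^+(\bar w)\le\tau(\bar w)\le p(\bar w). \tag{9}$$
For a single scenario $\bar w$ is the leaf, where $p=\tau=1$.

We check that $\bar c$ is feasible. It lies in $G$ by (7) and Lemma 2. Constraints (a) and (b) follow from (9), and (d) and (e) are immediate. In (c), if $\chi_u(\bar w)>0$, then each $uj$ is either strictly below $\bar w$ or on no common root-to-leaf path with it. Accordingly $p(uj)\le p^+(\bar w)$ or $p(uj)\le1-p(\bar w)$. Both bounds are at most $\tau(\bar w)$.

Next we show that
$$p(uj)\ge1-\theta\ \Longrightarrow\ \alpha_j(X(u))=1. \tag{10}$$
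By Lemma 1 and (6), $f_\sigma(a_j)=0$ if $\sigma$ has exit $j$, and $f_\sigma(a_j)\le4\sqrt2<6$ otherwise. Thus
$$\Phi(u,X(u))\le\Phi(u,a_j)\le7\theta .$$
So some admissible lock with exit $j$ has $f_\sigma(X(u))\le7\theta/(1-\theta)\le b/4$. By (6), $g_\sigma(X(u))\le b/2$, which proves (10).

Now let $c=(q,x)$ have violation at most $t^2$, where $0<t<1/2$, and let $w=\pi(q)$. We claim that there is $w'$ with $\rho(w,w')\le t$ and
$$p^+(w')-E\le\tau(w')\le p(w')+E, \tag{11}$$
where $E=\Lambda^Ct$ for an absolute constant $C$.

If $w$ is at distance at least $t$ from all nodes, then (a) and (b) give $|p(w)-\tau(w)|\le2t$, and we take $w'=w$.

Otherwise let $w'=u$ be the nearest node. The functions (a)–(d) are $\preceq t$ at $(u,x)$. By (7), $\|x-X(u)\|\preceq t$, so they are also $\preceq t$ at $(u,X(u))$. Constraint (a) gives the right inequality in (11). The left one is trivial unless $p(uj)>\tau(u)$ for some $j$. In that case (10) shows that (c) at $(u,X(u))$ equals $p(uj)-\tau(u)$. The claim follows.

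Suppose $E\le1/4$. Then $p(w')>1/2$, so $w'$ and $\bar w$ lie on a common root-to-leaf path. If $w'$ is strictly below $\bar w$, then
$$\tau(w')-E\le p(w')\le p^+(\bar w)\le\tau(\bar w).$$
If it is strictly above, then
$$\tau(\bar w)\le p(\bar w)\le p^+(w')\le\tau(w')+E .$$
Thus $\rho(w',\bar w)\le ED/\theta$, and $\rho(w,\bar w)\preceq t$.

Constraint (e) now gives $\|q-\iota(\bar w)\|\preceq t$. The functions (d) are $\preceq t$ at $(\bar w,x)$, so (7) gives $\|x-X(\bar w)\|\preceq t$. Hence $\|c-\bar c\|\preceq t$.

If $E>1/4$ or $t\ge1/2$, the same estimate holds because the diameter of $G$ is $\preceq1$. Letting $t$ decrease to $v(c,P)^{1/2}$ proves (8). ∎

**Lemma 4**

Suppose a randomized algorithm makes at most $T\le Dm(H+1)/4000$ exact trials and then names a leaf. Then for some $\gamma\in\Gamma$ it names the leaf of $\gamma$ with probability at most $1/3$.

**Proof**

Draw the $D$ locks independently as follows. Choose $i_*$ and all signs uniformly. For each $i$ toss coins with success probability $1/m$, and let $n_{i,k}$ be the position of the $(k+1)$-st success. All these choices are independent. Since $\mathbb E\,n_{i,H}=m(H+1)$, Markov's inequality and a union bound show that the scenario belongs to $\Gamma$ with probability at least $3/4$.

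Formulas (a)–(e) define measurements for the other scenarios too. If the algorithm receives data impossible under $\Gamma$, we let it stop and name an arbitrary leaf. We also give it one additional trial, at $(\iota(u),0)$, where $u$ is the named leaf.

We shall disclose the scenario gradually, so that each measurement is determined by the disclosed data. The choices of the algorithm then depend only on these data and on its own random numbers.

*Probes.* In a given lock, a *probe* of index $i$ discloses its next coin. The $(k+1)$-st success *finds* the piece $(i,k)$. For $k<H$ this discloses $s^i_{k+1}$, and for $k=H$ it discloses whether $i=i_*$. An index is *active* until its piece $(i,H)$ is found. When $(i_*,H)$ is found, the lock is *open*: it is disclosed entirely and all work on it ends. Until then, the undisclosed coins and signs keep their original distribution, and $i_*$ is uniform among the active indices.

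*Testing an exit $(i,s)$.* Probe $i$ as long as it is active and its disclosed signs agree with $s$. At the end, either the lock is open or $(i,s)$ is known not to be its exit. Each piece found ends the test with conditional probability at least $1/2$. So at most 2 pieces are found in expectation.

*Evaluating at $x$.* For an active index $i$ with $n_i$ probes made and $k_i$ pieces found, put
$$U_i=\varphi_{i,k_i}(x)-\Delta(n_i+1).$$
This number is known. By (5) it bounds $\ell_{i,k}(x)-\Delta n_{i,k}$ for every piece of $i$ not yet found. A probe lowers it by at least $\Delta$ or makes $i$ inactive.

Repeatedly probe an active index with the largest $U_i$. Stop when a piece is found for which $\ell_{i,k}(x)-\Delta n_{i,k}$ equals the largest value $U$ just before that probe. By the equality case of (5), each piece found stops this phase with conditional probability at least $1/2$. Then probe every active index once more. In expectation at most $2+1$ pieces are found.

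If the lock is still closed, every unfound piece, with its offset, is at most $U-\Delta$ at $x$, while a known term of $g_\sigma$ equals $U$ there. The pieces are 2-Lipschitz, so the unfound ones do not affect $g_\sigma$ within distance $\Delta/4$ of $x$. Hence $\nabla f_\sigma(x)$ is determined.

*Answering a trial $(q,x)$.* Let $w=\pi(q)$. The measurement involves only the nodes $u$ with $\chi_u(w)>0$, that is, one node or two adjacent nodes. For each of them it requires $p(u)$, $\nabla f_u(x)$, and $p(uj)$ for the at most one $j$ with $\alpha_j(x)>0$.

If all locks are open, these quantities are known. Otherwise let $\sigma_l$ be the first closed lock, and let $u_0$ be the known node of depth $l-1$ on the true path. For nodes outside the subtree of $u_0$, everything required is known. We *visit* $\sigma_l$ as follows:

1) evaluate at $x$;

2) test the exit $j$ with $\alpha_j(x)>0$, if there is one;

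3) if some of the nodes involved are strictly below $u_0$, they lie in the subtree of a single child $u_0j'$; test $j'$.

If the lock stays closed, the measurement is now determined. If it opens, we treat the same trial with the next lock.

*Counting.* There are at most $T+1+D$ visits, and each finds at most 7 pieces in conditional expectation. So the total number $Y$ of pieces found satisfies
$$\mathbb E\,Y\le7(T+1+D)\le7Dm(H+1)/2000,$$
where we used $m\ge8000$. If the named leaf is correct, the additional trial opens all remaining locks, by 3).

After the trials, continue probing in a fixed order until all locks are open, without adding to $Y$. Let $J_l$ be the number of indices of $\sigma_l$ whose last piece has been found when it opens. The $k$-th such index is $i_*$ with conditional probability $1/(m-k+1)$. Hence $J_l$ is uniform on $\{1,\dots,m\}$. Opening $\sigma_l$ requires at least $J_l(H+1)$ pieces.

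The expected number of $l$ with $J_l\le m/16$ is at most $D/16$. So $\sum_lJ_l\ge Dm/32$ with probability at least $7/8$. Therefore the probability of naming the correct leaf is at most
$$\frac18+\Pr\Big\{Y\ge\frac{Dm(H+1)}{32}\Big\}\le\frac18+\frac{224}{2000}<\frac14 .$$
Conditionally on the scenario belonging to $\Gamma$, it is at most $1/3$. ∎

**Theorem 3**

There are absolute constants $d_0,A,a>0$ with the following property. For every $d\ge d_0$ and $0<\varepsilon\le d^{-A}$ there is a $(1/\varepsilon)$-regular model with $d$ control variables, at most $2d$ inequality constraints and finite $\Gamma$. For any randomized algorithm which knows this model and makes at most
$$a\,d^2\ln(1/\varepsilon)$$
exact trials, there is $\gamma\in\Gamma$ for which the returned control is $\varepsilon$-feasible with probability at most $1/3$. The returned control need not be one of those tried.

**Proof**

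Take $d_0=24001$ and $m=\lfloor(d-1)/3\rfloor$. Rescale the controls and constraints of the above model so that $G$ is the unit ball and $L=1$. By Lemmas 2 and 3 there is an absolute constant $C\ge1$ such that the model is $\Lambda^C$-regular, and the feasible controls of scenarios with different leaves are at least $\Lambda^{-C}$ apart.

Choose the largest $K$ with $\Lambda^{5C}\le1/\varepsilon$. Since $2M\le d^2$, the choice $A=10C$ ensures $K\ge1$. Hence
$$K\ge\frac{\ln(1/\varepsilon)}{10C\ln(2M)}.$$
The model is $(1/\varepsilon)$-regular. An $\varepsilon$-feasible control lies within $\Lambda^C\sqrt\varepsilon<\Lambda^{-C}/2$ of the feasible one, so it determines the leaf.

Since $\ln(2M)\le2(H+1)$, we have
$$Dm(H+1)=m^2K(H+1)\ge\frac{m^2\ln(1/\varepsilon)}{20C}.$$
The theorem now follows from Lemma 4. ∎

**Remark 4**

By (4) and Theorem 3, in the stated range of $d$ and $\varepsilon$ the worst-case number of trials for $(1/\varepsilon)$-regular models is $\Theta(d^2\log(1/\varepsilon))$, with or without randomization.

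The sharpness of the fraction $1/(d+1)$ shown in [10] and [15] concerns a single cut and does not give a lower bound on the number of queries. Kerger [12] proved a nearly quadratic deterministic lower bound for convex minimization from function values. There a query returns one number, whereas here it returns a vector with order $d$ components.

Theorem 3 does not assert optimality for $\ell_p$ contractions or for the particular models below.

## 6. Examples

**Example 1 (uncertain gain matrix)**

Let $\mathcal A$ be a known closed convex set of $d\times d$ matrices such that
$$\|x\|\le\|Ax\|\le\kappa\|x\|\qquad(A\in\mathcal A,\ x\in\mathbb R^d).$$
After scaling, every compact convex set of nonsingular matrices has this form. Let $F:\mathbb R^d\to\mathbb R^d$ be an unknown Lipschitz mapping with $F'(c)\in\mathcal A$ almost everywhere. This is the global form of the hypothesis of Clarke's inverse function theorem [7].

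*For $0<\varepsilon\le1$, a control with $\|F(c)\|\le\varepsilon\|F(0)\|$ can be found from at most*
$$2+d(d+1)\ln(1+30\kappa^2/\varepsilon)$$
*values of $F$.*

To prove this, measure $F(0)$ and assume $R=\|F(0)\|>0$. The mappings of the stated kind with this value at the origin form a convex family. Integration along almost every segment, followed by continuity, gives $F(c)-F(c')\in\mathcal A(c-c')$. Thus
$$\|c-c'\|\le\|F(c)-F(c')\|\le\kappa\|c-c'\|.$$
The image of $F$ is closed, and it is open by invariance of domain. So $F$ has exactly one zero, which lies in the ball $G$ of radius $R$. With $S=\{0\}$, the family is $(\eta,2\eta)$-well-posed on $G$. Apply Theorem 2 with $L=\kappa$ and $\eta=\varepsilon R/(5\kappa)$.

If the actual requirement is that $F(c)$ lie in a given neighbourhood of zero, a small enough $\varepsilon$ gives an exactly feasible control. We know of no earlier bound for general $\mathcal A$ which is polynomial in both $d$ and $\log\kappa$.

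**Remark 5**

In [5] it is also asked that no applied control be worse than the previous one. Algorithm 1 does not have this property, and the bound of Example 1 is incompatible with it.

Take $d=1$, $\mathcal A=[-\kappa,-1]$ and the real process $F(c)=1-c$, starting from $c=0$. Beyond the rightmost control tried, the slope could be $-\kappa$. A deterministic method which may never increase $|F|$ can therefore advance by at most $2/\kappa$ per trial. It needs at least $\kappa/4$ trials to reach a control which halves the violation.

**Example 2 (equilibria in a cone)**

Let $\mathbb R^d$ be ordered by a closed pointed convex cone with interior point $e$, for instance the cone of positive semidefinite matrices. Use the norm $\|x\|=\min\{t\ge0:-te\le x\le te\}$. Let $G=\{c:he\le c\le e\}$, where $0<h<1$, and put
$$\omega(c,c')=\min\{t\ge0:\ c\le(1+t)c',\ c'\le(1+t)c\}.$$
Thompson's metric is $\ln(1+\omega)$. Let $F:G\to G$ be an unknown mapping which is nonexpansive in this metric. It may have many fixed points.

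*For $0<\varepsilon\le1$, a point with $\|F(c)-c\|\le\varepsilon$ can be found from at most*
$$1+d(d+1)\ln\big(1+408/(\varepsilon^2h^4)\big)$$
*values of $F$.*

These mappings form a convex family, because order inequalities can be averaged. On $G$ we have $\|c-c'\|\le\omega(c,c')\le\|c-c'\|/h$ and $1+\omega\le1/h$.

Put $\lambda=\varepsilon/2$ and $F_\lambda=(1-\lambda)F+\lambda e$. Take as the model the mappings $c\mapsto c-F_\lambda(c)$, with $S=\{0\}$. They are $(2/h)$-Lipschitz and have zeros by Brouwer's theorem. Writing $\omega=\omega(c,c')$ and using $F_\lambda(c')\le e$, we get
$$F_\lambda(c)\le(1+\omega)F_\lambda(c')-\lambda\omega e\le\big(1+(1-\lambda)\omega\big)F_\lambda(c').$$
If $c$ and $c'$ are $\eta$-feasible, it follows that
$$c\le\big(1+(1-\lambda)\omega+2\eta/h^2\big)c',$$
and symmetrically. Hence $\|c-c'\|\le\omega\le2\eta/(\lambda h^2)$. In particular the zero is unique, and the model is $(\eta,2\eta/(\lambda h^2))$-well-posed.

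Theorem 2 with $R=1$ and $\eta=\varepsilon^2h^3/34$ gives $\|c-F_\lambda(c)\|\le\varepsilon/2$. Since $\|F_\lambda(c)-F(c)\|\le\varepsilon/2$, the claim follows. This gives a polynomial query bound for a further class of metrics, an extension of the kind asked for in [10].
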